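# Instrumentality Tests and the Atoms of the Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Data can refute the validity of an instrument when the treatment is discrete. Pearl conjectured that this never happens for a continuous treatment. Bonet sketched a proof for finite instruments and outcomes, and Gunsilius proved the conjecture whenever the treatment has no atoms given the instrument. We determine how much atomic mass can be allowed, for arbitrary instruments and outcomes. The answer depends on the *load*, the largest total probability that the different instrument values assign to one treatment value. Below load one, every distribution is compatible with the model. Above load one, some outcome refutes it. The earlier theorems are the case of load zero. The proof rests on a measurable version of Birkhoff's decomposition theorem.

## 1 Introduction

Suppose that a treatment $X$ and an outcome $Y$ obey the structural equations
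$$X=g(Z,U),\qquad Y=h(X,U), \tag{1}$$
where $U$ is unobserved. The variable $Z$ is a valid instrument if it is independent of $U$. One would like to know when the distribution of $(Z,X,Y)$ can contradict this assumption.

For discrete $X$, Pearl [14] found a necessary inequality. Bonet [3] and Kédagni and Mourifié [10] added others, and Song et al. [16] characterized the model when all variables are finite. For continuous $X$, Pearl conjectured that there are no constraints. Bonet [3] sketched a proof for finite $Y$ and $Z$. The most general result known to us is due to Gunsilius [8], who allows any $Y$ and $Z$ but requires that $X$ have no atoms given $Z$.

Many treatments fall between these cases. Let $Z$ be a continuously distributed recommended dose. Suppose that in every arm 60% of the patients take exactly $Z$, 30% take $Z/2$, and the rest take a continuously distributed amount. None of the results above decides whether such an instrument can be tested.

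We answer the question in terms of the load
$$\lambda=\sup_x\sum_z P(X=x\mid Z=z),$$
in which a null set of instrument values may be discarded. If $\lambda<1$, model (1) generates the data exactly, whatever the outcome. This covers the dose example, where $\lambda\le0.9$. If $\lambda>1$, some finite-valued outcome puts the data at positive distance from the model. If $\lambda=1$, the distance is always zero, and generation is exact when $Z$ is discrete or when $X$ has a continuous part of mass bounded away from zero. Without such a condition, exact generation can fail.

For finite variables, the positive statement follows quickly from Birkhoff's theorem [2] and Pearl's observation that it is enough to make $g$ one-to-one in $z$ [14, Lemma 1]. The difficulty lies with continuous instruments. There the one-to-one maps must be measurable, and Birkhoff's theorem is false for measurable maps [12]. We prove that it becomes true when one of its two families of constraints has uniform slack.

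Section 2 fixes the model. Section 3 shows that only the atoms of the treatment affect compatibility. Section 4 proves the decomposition theorem. Section 5 derives the threshold, computes the largest possible distance from the model, and gives two counterexamples.

## 2 The Model

All spaces are standard Borel and all maps are Borel. We take $X$ to be real-valued, which loses no generality. A distribution $P$ of $(Z,X,Y)$ is *compatible* if it is generated by (1) for some $g$, $h$ and some $U$ independent of $Z$.

The *first stage* of $P$ consists of the distribution $\nu$ of $Z$ and the conditional distribution of $X$ given $Z$. A first stage is *untestable* if every distribution with that first stage is compatible, for every outcome space. We write $d(P)$ for the total variation distance from $P$ to the set of compatible distributions with the same $\nu$.

Let $p(z,x)=P(X=x\mid Z=z)$. The *load* and the *atomic mass* of the first stage are
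$$\lambda=\inf_{\nu(\mathcal Z_0)=1}\ \sup_x\sum_{z\in\mathcal Z_0}p(z,x),\qquad \kappa=\operatorname*{ess\,sup}_z\sum_x p(z,x).$$
The infimum is attained, because a countable intersection of sets of full measure has full measure. The hypothesis of Gunsilius is $\kappa=0$, or equivalently $\lambda=0$.

The *atomic part* $P^a$ is the restriction of $P$ to the set $\{p(z,x)>0\}$. We put $P^c=P-P^a$.

## 3 Reduction to the Atoms

In this section we use the continuous part of the treatment to pass the value of $Z$, in encrypted form, to the outcome equation. Masking $Z$ with a latent key goes back to Pearl [14]; see also Evans [5]. We need a version in which the outcome equation can also recognize whether a message was sent.

Let $\mathbb B=\{0,1\}^{\mathbb N}$, with coordinatewise addition modulo 2. A *uniform string* is a sequence of independent fair bits.

**Lemma 1** *Suppose that $X$ has no atoms given $Z$. Let $R$ be a uniform string and $\varepsilon$ a uniform number in $[0,1]$, with $Z,R,\varepsilon$ independent. There are maps $\gamma$ and $b:\mathbb R\to\mathbb B$ such that, for $X'=\gamma(Z,R,\varepsilon)$, the pair $(Z,X')$ is distributed as $(Z,X)$, and almost surely $b(X')$ differs from $R$ in finitely many places.*

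*Proof:* We choose the coordinates $b_k$ in turn. Let $W=(Z,b_1(X),\dots,b_{k-1}(X))$. The conditional distribution $\mu_W$ of $X$ given $W$ is almost surely atomless.

Give an independent fair bit to each dyadic interval $I$ of length $2^{-N}$, and let $b_k(x)$ be the bit of the interval containing $x$. Put $q_k(W)=\mu_W(b_k=1)$. Averaged over the choice of bits,
$$E\big(q_k(W)-\tfrac12\big)^2=\tfrac14\,E\sum_I\mu_W(I)^2 .$$
The right side tends to zero as $N\to\infty$, by bounded convergence. So we can fix $N$ and the bits in such a way that $E|q_k(W)-\frac12|\le2^{-k}$.

Now generate pairs of bits $(R_k,\beta_k)$ successively. Given $Z$ and the earlier pairs, let $R_k$ be fair, let $\beta_k=1$ with probability $q_k(Z,\beta_1,\dots,\beta_{k-1})$, and couple them so that they differ with probability $|q_k-\frac12|$. Then $R$ is uniform and independent of $Z$, and $(Z,\beta)$ is distributed as $(Z,b(X))$. By the Borel–Cantelli lemma, $\beta$ and $R$ differ in finitely many places.

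Draw $X'$ from the conditional distribution of $X$ given $(Z,b(X))$, evaluated at $(Z,\beta)$. Then $(Z,X')$ is distributed as $(Z,X)$, and $b(X')=\beta$ almost surely. Take $\gamma$ to be the conditional quantile function of $X'$ given $(Z,R)$. ■

**Theorem 2 (Reduction)** *A distribution $P$ is compatible if and only if $P^a\le Q$ for some compatible $Q$ in which $Z$ has distribution $\nu$.*

*Proof:* For necessity take $Q=P$. For sufficiency we may assume $P^c\ne0$, since otherwise $P=Q$.

Let $g_0,h_0,U_0$ generate $(Z,X_0,Y_0)\sim Q$. Using an extra uniform variable, *accept* with probability $(dP^a/dQ)(Z,X_0,Y_0)$. The decision is a function of $Z$ and of latent variables. The accepted triples have the subprobability distribution $P^a$. On rejection, the subprobability distribution of $Z$ is therefore the $Z$-marginal of $P^c$.

Embed the instrument space in $\mathbb B$, and split $\mathbb N$ into infinite sets $S_1,S_2,\dots$. Let $c(z)$ be the string that repeats the $i$th digit of $z$ throughout $S_i$. Let $C$ be the set of strings that are eventually constant on each $S_i$. A uniform string lies in $C$ with probability zero. Every finite modification of $c(z)$ lies in $C$ and determines $z$.

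Take $b$ and $\gamma$ from Lemma 1, applied to the normalization of $P^c$. Add an independent uniform string $K$ and two independent uniform numbers $\varepsilon,\varepsilon'$ to the latent variable. Define the two equations as follows.

- On acceptance, $X=X_0$. On rejection, $X=\gamma(Z,K+c(Z),\varepsilon)$.
- If $b(X)+K\notin C$, then $Y=h_0(X,U_0)$. Otherwise decode a value $z$ from $b(X)+K$, and use $\varepsilon'$ to draw $Y$ from $P^c(dy\mid z,X)$. If the decoded string represents no instrument value, use a fixed $z$.

Since $K$ is independent of $X_0$, almost surely $b(X_0)+K\notin C$. Hence $Y=Y_0$ on acceptance, and this event contributes $P^a$. Given rejection, $K+c(Z)$ is uniform and independent of $Z$. By Lemma 1, the treatment then has the required conditional distribution and the decoded value is $Z$. So rejection contributes $P^c$. ■

The case $P^a=0$ is Pearl's conjecture. The next case is a treatment with one mass point, such as an expenditure censored at zero. For such a treatment, the inequality of Bonet [3, Theorem 8], imposed at that point, is a complete test.

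**Corollary 3** *If $p(z,x)=0$ for all $x\ne0$, then $P$ is compatible if and only if*
$$\sum_i\operatorname*{ess\,sup}_z P(X=0,\,Y\in B_i\mid z)\le1$$
*for every finite Borel partition $\{B_i\}$ of the outcome space.*

*Proof:* Under (1), the $i$th term is at most $\Pr(h(0,U)\in B_i)$, which gives necessity. Conversely, consider the measures $P(X=0,Y\in\cdot\mid Z\in A)$ with $\nu(A)>0$. By the inequality, their least upper bound has mass at most one, so it is bounded above by a probability measure $\pi$. Then $P^a\le\nu\otimes\delta_0\otimes\pi$, and this product is compatible. ■

## 4 Convex Decomposition

We now treat the atoms as a matching problem. Let $\mathcal E\subseteq\mathcal Z\times\mathcal X$ be a Borel set whose sections in both directions are countable. We call its elements *edges*, the points of $\mathcal Z$ *rows*, and the points of $\mathcal X$ *columns*. A probability measure $\nu$ on the rows gives a measure $m$ on the edges by
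$$\int\phi\,dm=\int\sum_x\phi(z,x)\,\nu(dz).$$

A *matching* is a set of edges that meets each row and each column at most once. A *fractional matching* is a Borel function $f:\mathcal E\to[0,1]$ whose row sums and column sums are at most one. We say that $f$ is *realized* if there are a random variable $U$ and a jointly Borel family of matchings $M_u$ such that $\Pr(e\in M_U)=f(e)$ for $m$-almost every edge $e$.

Measurable matchings have been constructed under expansion assumptions by Lyons and Nazarov [13], and in hyperfinite graphs by Bowen, Kun and Sabok [4]. As in [13], we obtain a matching as the limit of increasingly rare corrections. Here the corrections must also preserve the probability of every edge, and we assume neither bounded degrees nor invariance of $\nu$.

By the Lusin–Novikov theorem [9, Theorem 18.10], $\mathcal E$ is a countable disjoint union of Borel matchings $\mathcal E_i$. In particular, row and column sums of Borel functions are Borel. Choose a probability measure $\sigma$ on the columns that dominates the projection of each $m|_{\mathcal E_i}$. The Radon–Nikodym derivatives define a function $\rho$ on $\mathcal E$, positive and finite $m$-almost everywhere, with
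$$\int\phi\,dm=\int\sum_z\rho(z,x)\phi(z,x)\,\sigma(dx). \tag{2}$$

### 4.1 Approximate Rounding

Let $f$ be a fractional matching whose row sums equal one. A *selector* for $f$ consists of a random variable $U$, a map $G(z,u)$ and a Borel set $D$ of *defective* pairs $(z,u)$, such that:

- for each $z$, the column $G(z,U)$ has distribution $f(z,\cdot)$;
- for each $u$, the map $G(\cdot,u)$ is one-to-one on the rows that are not defective.

The *defect* of the selector is $\int\Pr((z,U)\in D)\,\nu(dz)$.

The next lemma is close to Grebík's approximate version of Kőnig's theorem [7]. We give a direct proof using the auction method of Bertsekas [1].

**Lemma 4** *Every fractional matching with row sums one has selectors of arbitrarily small defect.*

*Proof:* We first show that $f$ is an $L^1(m)$ limit of convex combinations of indicators of Borel matchings. The restriction of $f$ to $\{f>1/N,\ 1/N\le\rho\le N\}$ tends to $f$ in $L^1(m)$. So for this step we may keep only those edges, and then all degrees are at most $N$. By the Hahn–Banach theorem, it suffices to prove
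$$\int wf\,dm\le\sup_M\int_Mw\,dm \tag{3}$$
for every bounded Borel function $w$.

Fix $\eta>0$. Start with the empty matching and with a price $\pi(x)=0$ for each column. The *gain* of an edge is $w(z,x)-\pi(x)/\rho(z,x)$. In each round, every unmatched row that has an edge of positive gain bids for a column of largest gain. Every column that receives bids releases its partner, if it has one, takes one of the bidders, and raises its price by $\eta$. Ties are broken by fixed Borel linear orders.

A column receives bids only while its price is below $N\sup|w|$. Since degrees are finite, the state of each row and each column is eventually constant. Let $M$ and $\pi$ be the limiting matching and prices. Let $v(z)$ be the maximum of zero and the limiting gains at $z$.

An unmatched row has $v=0$, and an unmatched column has $\pi=0$. An edge of $M$ had positive and largest gain when its row last bid. Its price has risen exactly once since then, and no gain has increased. Its final gain is therefore at least $v(z)-N\eta$. Since $w\le v+\pi/\rho$ on all edges, (2) gives
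$$\int wf\,dm\le\int v\,d\nu+\int\pi\,d\sigma=\int_M\Big(v+\frac\pi\rho\Big)dm\le\int_Mw\,dm+N\eta .$$
This proves (3).

Return to the original $f$, and let $q$ be a finite convex combination of matchings with $\|q-f\|_{L^1(m)}\le\delta$. Draw a matching from this combination. Using one further uniform variable, retain each of its edges with probability $\min(1,f/q)$. Declare the rows with no retained edge defective, and assign each of them a column drawn proportionally to $(f-q)_+(z,\cdot)$. This is a selector for $f$, and its defect is $\int(f-q)_+\,dm\le\delta$. ■

### 4.2 Exact Rounding

Call $\nu$ *quasi-invariant* if, for every null set of rows, the rows connected to it by paths in $\mathcal E$ also form a null set. The following lemma is where slack is used. It replaces a selector of small defect by a nearby random fractional matching that obeys every constraint and has exactly the right mean.

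**Lemma 5** *Let $\nu$ be quasi-invariant. Let $p$ be a fractional matching with row sums one and column sums at most $\lambda$, where $0<\lambda<1$. For every $\eta>0$ there is $\delta>0$ with the following property. For each selector $G$ for $p$ of defect at most $\delta$, there is a jointly Borel family of fractional matchings $f_u$, with row sums one, such that*
$$Ef_U=p\qquad\text{and}\qquad\int Ef_U(z,G(z,U))\,\nu(dz)\ge1-\eta .$$

*Proof:* It suffices to take any sequence of selectors $(G_n,D_n)$ whose defects tend to zero, and to prove the conclusion for all large $n$. We suppress $u$ from the notation.

Call $\theta\in(0,1]$ *attainable* if there are random functions
$$f_n(z,x)=a_n(z)\,1\{G_n(z)=x\}+r_n(z,x)$$
with these properties:

*(i)* $f_n$ has row sums one and column sums at most one, and $Ef_n=p$;

*(ii)* $a_n\ge0$, $a_n=0$ on $D_n$, and $0\le r_n\le p$;

*(iii)* $\int E|r_n-\theta p|\,dm\to0$.

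These properties imply $\int E|a_n-(1-\theta)|\,d\nu\to0$, so we need an attainable $\theta<\eta$. The value 1 is attainable, with $a_n=0$ and $r_n=p$. It is therefore enough to show that if $\theta$ is attainable, then so is $\lambda\theta$.

*The update.* Fix $N$, and call $x$ *heavy* for $z$ if $p(z,x)>1/N$. Let $p_N$ equal $p$ on the heavy edges and zero elsewhere, and let $\tau_N(z)$ be its row sum. Let $L_n(x)$ be the column sum of $f_n$. If $z$ is not defective and $G_n(z)$ is heavy for $z$, put
$$\tilde s_n(z)=\min\Big\{\theta(1-\lambda),\ \ 1-L_n(G_n(z)),\ \min_{x\text{ heavy}}\frac{r_n(z,x)}{p(z,x)}\Big\}. \tag{4}$$
Otherwise put $\tilde s_n(z)=0$. Next equalize the conditional means over the heavy columns:
$$c_n(z)=\min_{x\text{ heavy}}E[\tilde s_n(z)\mid G_n(z)=x],\qquad s_n(z)=\frac{c_n(z)\,\tilde s_n(z)}{E[\tilde s_n(z)\mid G_n(z)]}.$$
Here $0/0=0$, and $s_n=c_n=0$ on rows with no heavy column. Note that $0\le s_n\le\tilde s_n$. Define $f_n'$ by
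$$a_n'=a_n+s_n\tau_N,\qquad r_n'=r_n-s_np_N .$$

*Properties (i) and (ii).* The row sums do not change, and $a_n'$ vanishes on $D_n$. The last term in (4) gives $r_n'\ge0$. A column receives additional mass from at most one row, because $G_n$ is one-to-one off $D_n$. By the middle term in (4), its sum stays at most one.

For heavy $x$ we have $E[s_n(z)1\{G_n(z)=x\}]=c_n(z)p(z,x)$, and hence $Es_n(z)=c_n(z)\tau_N(z)$. The mean change on a heavy edge is thus $\tau_Nc_np-c_n\tau_Np=0$. The other edges do not change.

*Property (iii).* We claim that, for fixed $N$,
$$\int E\,\big|s_n(z)-\theta(1-\lambda)\,1\{G_n(z)\text{ is heavy}\}\big|\,\nu(dz)\to0. \tag{5}$$
Every subsequence has a further subsequence along which, for almost every $z$,
$$\Pr(z\text{ is defective})\to0\qquad\text{and}\qquad E\sum_x|r_n(z,x)-\theta p(z,x)|\to0 .$$
By quasi-invariance, for almost every $z$ these limits hold at all rows connected to $z$. Fix such a $z$. For each of its finitely many heavy columns $x$, the bound $r_n\le p$ and dominated convergence give
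$$\sum_{z'}r_n(z',x)\ \to\ \theta\sum_{z'}p(z',x)\le\theta\lambda$$
in mean. Also $a_n(z)\to1-\theta$ in mean. When $z$ is not defective, every other row sent to $G_n(z)$ is defective and has $a_n=0$. In that case
$$L_n(G_n(z))=a_n(z)+\sum_{z'}r_n(z',G_n(z)).$$

It follows that the middle term in (4) is at least $\theta(1-\lambda)$, up to an error that tends to zero in mean. The last term tends to $\theta$. So $\tilde s_n(z)-\theta(1-\lambda)1\{G_n(z)\text{ is heavy}\}$ tends to zero in mean. Each heavy column has probability greater than $1/N$, so all the conditional means defining $c_n(z)$ tend to $\theta(1-\lambda)$. Hence $s_n(z)-\tilde s_n(z)$ also tends to zero in mean. Bounded convergence in $z$ proves (5).

By (5) and property (iii) for $r_n$,
$$\limsup_n\int E|r_n'-\lambda\theta p|\,dm\le\theta(1-\lambda)\int(1-\tau_N^2)\,d\nu .$$
The right side tends to zero as $N\to\infty$. Letting $N$ grow slowly enough with $n$ shows that $\lambda\theta$ is attainable. ■

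**Theorem 6 (Decomposition)** *A fractional matching $p$ is realized in each of the following cases:*

*(a) the supremum of its column sums is less than one;*

*(b) the supremum of its row sums is less than one;*

*(c) $\nu$ is discrete.*

Case (c) is essentially the countable form of Birkhoff's theorem [15]. We include its short proof.

*Proof:* (a) Give each row two new columns of its own, and divide its missing mass equally between them. The row sums are now one, and the column sums are still bounded away from one. The new edges are deleted at the end.

Being connected in $\mathcal E$ is a Borel equivalence relation on the rows, with countable classes. By the Feldman–Moore theorem [6], its classes are the orbits of a countable group of Borel bijections. A convex combination of all the translates of $\nu$, with positive weights, is quasi-invariant and dominates $\nu$. We may therefore assume that $\nu$ is quasi-invariant.

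Let $\delta_k\le2^{-k}$ be given by Lemma 5 for $\eta=2^{-k}$. By Lemma 4 there is a selector $G_1$ of defect at most $\delta_1$. Suppose that $G_k$ has defect at most $\delta_k$ and uses the random variable $U_k$. Let $f_u$ be the family given by Lemma 5.

Regard this family as one fractional matching, with rows $(z,u)$ and columns $(x,u)$. Give the rows the product of $\nu$ and the distribution of $U_k$. Lemma 4 supplies a selector of defect at most $\delta_{k+1}$, which uses a new independent variable $U'$. Read it as a map $G_{k+1}$ of $z$ and $U_{k+1}=(U_k,U')$. Because $Ef_{U_k}=p$, this is a selector for $p$. Moreover,
$$\int\Pr\big(G_{k+1}(z)\ne G_k(z)\big)\,\nu(dz)\le2^{-k}.$$

Let $U$ collect all the variables $U_k$. By the Borel–Cantelli lemma, almost every pair $(z,u)$ is defective only finitely often and has $G_k(z,u)$ eventually constant. Let $M_u$ consist of the edges $(z,\lim_kG_k(z,u))$ for these pairs. Any two rows of $M_u$ are nondefective for all large $k$, so their columns differ. Thus $M_u$ is a matching. For almost every $z$, the limit has distribution $p(z,\cdot)$.

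(b) Exchange rows and columns, and apply (a) with $\sigma$ in place of $\nu$. By (2), the exceptional edges are $m$-null.

(c) Keep only the rows of positive probability, and complete their sums to one as in (a). Take selectors whose defects tend to zero. The vectors $(G_n(z))_z$ have fixed marginals on countable discrete spaces, so a subsequence converges in distribution. The limit has the same marginals, and any two of its coordinates agree with probability zero. ■

## 5 The Threshold

Theorems 2 and 6 now give the main result.

**Theorem 7 (Threshold)** *Consider a first stage with load $\lambda$ and atomic mass $\kappa$, on any instrument space.*

*(a) If $\lambda<1$, the first stage is untestable.*

*(b) If $\lambda=1$, then $d(P)=0$ for every $P$ with this first stage. If in addition $\kappa<1$ or $Z$ is discrete, the first stage is untestable.*

*(c) If $\lambda>1$, some $P$ with this first stage and a finite-valued outcome has $d(P)>0$.*

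*Proof:* Suppose $\lambda\le1$. After discarding a null set of instrument values, $p$ has column sums at most $\lambda$ and row sums at most $\kappa$. So $\mathcal E=\{p>0\}$ has countable sections, and $p$ is a fractional matching.

If $\lambda<1$, or $\kappa<1$, or $Z$ is discrete, Theorem 6 gives matchings $M_u$ that realize $p$. Let $P$ be any distribution with this first stage. Let $X$ be the partner of $Z$ in $M_U$. Let the outcome equation find the partner $z$ of $X$ in $M_U$ and draw $Y$ from $P(dy\mid z,X)$, using independent latent noise. Where there is no partner, use a fixed value. This model generates a distribution $Q$, and the event that $Z$ is matched contributes exactly $P^a$ to it. By Theorem 2, $P$ is compatible. This proves (a) and the second claim of (b).

For the first claim of (b), take a distribution $P_0$ with the same $\nu$ in which $X$ has no atoms given $Z$. For $0<\epsilon<1$, the mixture $(1-\epsilon)P+\epsilon P_0$ has load $1-\epsilon$. It is compatible by (a), so $d(P)\le\epsilon$.

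For (c), embed the instrument space in $\mathbb B$. Let $y_k(z)$ be the first $k$ digits of $z$, and let $P_k$ have outcome $Y=y_k(Z)$. Suppose that $d(P_k)=0$ for every $k$. Passing to subsequences, we find one set $\mathcal Z_0$ of full measure and, for each $k$, models $(g_n,h_n,U_n)$ whose distributions given $z$ converge to $P_k(\cdot\mid z)$ in total variation for all $z\in\mathcal Z_0$.

Take distinct $z_1,\dots,z_r\in\mathcal Z_0$, and choose $k$ so that the values $y_k(z_i)$ are distinct. For every $x$,
$$\sum_ip(z_i,x)\le\liminf_n\sum_i\Pr\big(h_n(x,U_n)=y_k(z_i)\big)\le1 .$$
This is the argument behind Pearl's inequality. It gives $\lambda\le1$, a contradiction. ■

Thus $\lambda\le1$ is necessary and sufficient for all distributions with the given first stage to lie at distance zero from the model. When it holds, a test of level $\alpha$ for model (1) has power at most $\alpha$ against each of them, at every sample size. The constant one cannot be raised even for binary $Y$ and $Z$: let both arms put mass slightly above $1/2$ on the same treatment value, and take $Y=Z$.

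We can also compute how far from the model a first stage allows the data to be. The answer is the least probability that must be removed to bring the load down to one.

**Theorem 8** *Call a Borel function $t(z,x)\in[0,1]$ admissible if $\sum_zt(z,x)p(z,x)\le1$ for every $x$. Over all distributions with a given first stage,*
$$\max_Pd(P)=1-\sup_{t\text{ admissible}}E\,t(Z,X),$$
*and the maximum is attained by $Y=Z$.*

*Proof:* Let $t$ be admissible. Complete the measure $(1-\epsilon)\,t\,P$ to a probability distribution with instrument distribution $\nu$, by adding a part in which $X$ has no atoms given $Z$. The result has load at most $1-\epsilon$, so it is compatible. Hence $d(P)\le1-(1-\epsilon)E\,t(Z,X)$ for every $P$ and every $\epsilon\in(0,1)$.

Now let $P$ have $Y=Z$, and let $Q$ be generated by $(g,h,U)$ with the same $\nu$. Put
$$t(z,x)=\min\Big\{1,\ \frac{\Pr(h(x,U)=z)}{p(z,x)}\Big\}$$
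where $p(z,x)>0$, and $t=1$ elsewhere. This function is admissible. Given $Z=z$, the mass that $P$ and $Q$ have in common at an atom $x$ is at most $t(z,x)p(z,x)$. Their total common mass is therefore at most $E\,t(Z,X)$, and their distance is at least $1-E\,t(Z,X)$. ■

### 5.1 Counterexamples

The additional condition in Theorem 7(b) cannot be dropped. The following example adapts Laczkovich's graph with no measurable perfect matching [12]. Let $Z$ be uniform on $\mathbb R/\mathbb Z$, let $I$ be an independent fair bit, and let $\alpha$ be irrational. Put
$$X=3I+\cos2\pi(Z-I\alpha),\qquad Y=\operatorname{sign}\sin2\pi(Z-I\alpha).$$
Each arm has two atoms of mass $1/2$, and each treatment value belongs to at most two arms. Here $\lambda=\kappa=1$.

Suppose that this distribution is compatible. Fix a value $u$ for which the model produces, for almost every $z$, one of the two permitted pairs $(X,Y)$. Let $A$ be the set of $z$ for which it produces the pair with $I=0$.

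When $I=i$, the reflection $s_i(z)=2i\alpha-z$ preserves $X$ and changes the sign of $Y$. Since $Y$ is a function of $X$ for fixed $u$, the sets $A\cap s_0A$ and $A^c\cap s_1A^c$ are null. Hence $\nu(A)=1/2$, and $s_0A=A^c$ and $s_1A^c=A$ up to null sets. Then $A$ is invariant under rotation by $2\alpha$, which contradicts the ergodicity of irrational rotations.

The second example shows that compatibility does not pass from discrete to continuous instruments in general, even approximately. Let the free group $F$ on generators $a,b$ act by shifts on $[0,1]^F$ with product measure, and discard the null set where the action is not free. Let $Z=(\xi,s,y)$ have independent uniform coordinates $\xi\in[0,1]^F$, $s\in\{a,b\}$ and $y\in\{-1,1\}$. Given $Z$, let $X$ be $\xi$ or $s\xi$ with equal probability, and let $Y=y$.

Any countable set of arms is compatible. These arms meet countably many orbits, and each orbit is a tree. Let $h(\cdot,U)$ be a proper two-coloring of those trees, with a random overall sign, and let $g$ choose the endpoint of color $y$. Consequently the distribution satisfies every valid inequality that involves only countably many instrument values.

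On the other hand, the action on square-integrable functions of mean zero is a multiple of the regular representation of $F$. By Kesten's theorem [11], averaging over $a^{\pm1},b^{\pm1}$ has norm $\sqrt3/2$ on these functions. So every measurable $h(\cdot,u)$ with values $\pm1$ satisfies $h(\xi,u)=h(s\xi,u)$ with probability at least $(2-\sqrt3)/4$. On half of that event the common value is $-y$, and the model cannot produce a permitted pair. Therefore $d(P)\ge(2-\sqrt3)/8$.

## 6 Summary

Pearl's conjecture extends from load zero to every load below one, for arbitrary instruments and outcomes, and it fails for every first stage of load above one. For discrete instruments, and for treatments whose continuous part has mass bounded away from zero, a first stage is untestable exactly when its load is at most one. We also showed that compatibility depends only on the atomic part of the distribution and on the distribution of the instrument, and we computed the largest distance from the model that a first stage permits.

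Two questions remain. When $\lambda=\kappa=1$ and $Z$ is not discrete, exact untestability can hold, as for $X=Z$, or fail, as in Section 5.1, and we give no criterion that separates these cases. Also, Theorem 7(c) does not bound the number of outcome values, so it does not characterize the first stages that are untestable for a fixed finite outcome space.
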